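# ON THE EXISTENCE OF PRIMAL-DUAL ENTROPY FUNCTIONS FOR CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, the primal-dual entropy of Tunçel and Todd does two jobs. Its partial Hessians are mutually inverse primal and dual scalings, and for a fixed duality gap it is smallest on the central path. We ask which convex cones, equipped with a smooth normal barrier, carry such a function, and we prove that only simplicial cones do. The main step is to show that a smooth normal barrier can have a flat Hessian metric only if its cone is simplicial.

We then weaken each requirement in turn. Suppose the barrier is self-scaled, and centering is replaced by agreement with the barrier's Hessian on the central path. Then an explicit function exists for second-order cone programming, but none exists for semidefinite programming of order three or more. If instead the two Hessians need only satisfy the usual secant equations, a function exists exactly when the barrier is self-scaled.

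**Keywords:** conic programming, interior-point algorithms, primal-dual scaling, entropy, self-scaled barrier, Hessian metric.

**AMS Classification:** 90C51, 90C25, 53A15

## 1 Introduction

Most metrics used by interior-point algorithms are Hessians. The symmetric primal-dual scalings of linear programming seemed to be an exception until Tunçel and Todd [16] observed that the entropy

$$\sum_{j=1}^n x_js_j\ln(x_js_j) \tag{1}$$

has Hessian $SX^{-1}$ in $x$ and Hessian $XS^{-1}$ in $s$. The same function measures centrality. They based a polynomial algorithm on it, which Karimi, Luo and Tunçel [8] developed further.

Primal-dual scalings have since been constructed for symmetric cones by Nesterov and Todd [13], and for all cones by Tunçel [15] and Myklebust and Tunçel [11]. Recent complexity bounds are in Dahl, Tunçel and Vandenberghe [2]. These works choose a scaling separately at each pair $(x,s)$. To our knowledge, nobody has asked whether the *function* (1) extends along with the scalings.

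We show that it does not. A cone has a smooth normal barrier and a function with both properties of (1) if and only if it is simplicial, that is, linearly isomorphic to an orthant (Theorem 3.2). Weaker requirements single out two other familiar classes:

- Keep the inverse Hessians, but replace centering by agreement with the barrier's Hessian at central pairs. Among self-scaled barriers, this is possible exactly for products of rays and second-order cones (Theorem 4.1).
- Ask only that each partial Hessian satisfy the two secant equations of [15]. This is possible exactly for self-scaled barriers (Theorem 4.2).

We also prove that the primal and dual integral scalings of [11], which agree for linear programming, can agree everywhere only on simplicial cones (Corollary 4.1).

Theorem 3.2 rests on a geometric result: a smooth normal barrier with a flat Hessian metric has a simplicial cone (Theorem 3.1). The closest results we know are those of Li and Wang [9], who classify flat centroaffine hypersurfaces whose cubic form is also parallel, and of Colbois and Verovic [1], whose theorem on Hilbert geometries would give only that the cone is polyhedral. Our proof uses a family of flat connections familiar from Dubrovin [3] and a convexity argument of the kind found in Shima [14]. Theorem 4.2 is reduced to a theorem of Hildebrand [7]. The scalar form of our basic equation, $u_{11}u_{22}=1$, was studied by Mooney and Savin [10].

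## 2 Development of the Entropy and Related Quantities

Let $K\subset\mathbb R^n$ be a regular cone (closed, convex, pointed, with nonempty interior), with dual $K^*$. We write $z\le x$ for $x-z\in K$. Throughout, $F$ is a $\nu$-normal barrier for $K$, meaning a $\nu$-logarithmically homogeneous self-concordant barrier, and **we assume that $F$ is $C^\infty$**. Its conjugate is $F_*(s):=\sup_x\{-\langle x,s\rangle-F(x)\}$. For interior points $x$ of $K$ and $s$ of $K^*$, put

$$\mu:=\langle x,s\rangle/\nu,\qquad \tilde x:=-F_*'(s),\qquad \tilde s:=-F'(x).$$

The pair is *central* if $s=\mu\tilde s$. The central path of a conic program over $K$ consists of its feasible central pairs.

We use standard facts from [12]. The maps $-F'$ and $-F_*'$ are mutually inverse, and $F(\tilde x)=-\nu-F_*(s)$. The metric $\|h\|_x^2:=F''(x)[h,h]$ is complete, and

$$\|h\|_x\le1\ \Rightarrow\ x+h\in K,\qquad\quad h\in K\ \Rightarrow\ \|h\|_x\le-F'(x)[h]. \tag{2}$$

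Integrating the second inequality along a segment bounds the Riemannian distance:

$$\theta x\le z\le x\quad\Rightarrow\quad \operatorname{dist}(z,x)\le F(z)-F(x)\le\nu\ln(1/\theta)\qquad(0<\theta\le1). \tag{3}$$

At each $x$ the barrier defines a commutative product

$$a\circ b=L_ab:=-\tfrac12F''(x)^{-1}F'''(x)[a,b]$$

with unit $x$. In the local inner product, $L_a$ is self-adjoint and has norm at most $\|a\|_x$. The Levi-Civita connection is $\nabla_a=\partial_a-L_a$, and its curvature is $-[L_a,L_b]$ (see [14]). We call $F$ *flat* if the $L_a$ commute at every point.

Let $B(x,s)$ be a $C^2$ function on an open set containing all central pairs. We consider three properties.

- **(I)** $B_{xx}$ is positive definite, $B_{xx}x=s$, and $B_{ss}=B_{xx}^{-1}$.
- **(C)** Each central pair is a local minimizer of $B$ among pairs with the same gap $\langle x,s\rangle$.
- **(H)** $B_{xx}=\mu F''(x)$ at each central pair.

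For $B$ defined on all interior pairs, we also consider the secant equations.

- **(S$_x$)** $B_{xx}x=s$ and $B_{xx}\tilde x=\tilde s$.
- **(S$_s$)** $B_{ss}s=x$ and $B_{ss}\tilde s=\tilde x$.

With $F=-\sum\ln x_j$, the function (1) has all five properties. Any $B$ with (I) solves the elliptic equation $\ln\det B_{xx}+\ln\det B_{ss}=0$, and is therefore $C^\infty$ by the regularity of $C^2$ solutions of smooth elliptic equations [5, Lemma 17.16].

There is a natural candidate for $B$. For $u>0$,

$$u\ln u=\int_0^\infty\big[u\ln(1+\tau)-\ln(1+\tau u)\big]\frac{d\tau}{\tau^2}, \tag{4}$$

since both sides have second derivative $1/u$ and agree to first order at $u=1$. Hence

$$B_F(x,s):=\int_0^\infty\big[F(\tilde x+\tau x)-F(\tilde x)+\langle x,s\rangle\ln(1+\tau)\big]\frac{d\tau}{\tau^2} \tag{5}$$

reduces to (1) for the standard barrier on the orthant. With $h:=x-\tilde x$, the substitution $t=\tau/(1+\tau)$ gives

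$$B_F=\langle x,s\rangle-\nu+\int_0^1\frac{\varphi(t)}{t^2}\,dt,\qquad \varphi(t):=F(\tilde x+th)-F(\tilde x)+t\langle s,h\rangle. \tag{6}$$

So $B_F$ is smooth, and

$$(B_F)_{xx}=\int_0^1F''(\tilde x+th)\,dt=\int_0^\infty F''(\tilde x+\tau x)\,d\tau=\int_0^\infty F''(x+\tau\tilde x)\,d\tau. \tag{7}$$

This is the primal integral scaling of [11]. Applying the last two integrals to $x$ and $\tilde x$, respectively, recovers the fact from [11] that (S$_x$) holds.

No other Hessian satisfies both secant equations:

$$B\text{ satisfies (S}_x\text{)}\iff B-B_F\text{ is affine in }x\text{ for each }s. \tag{8}$$

Indeed, under (S$_x$) the $x$-Hessian of the difference annihilates $x-\tilde x$. Its $x$-gradient is therefore constant along every segment leaving $\tilde x$.

The bounds in [16] on the centrality measure also extend to every cone. Let $\Lambda(\tau):=F(\tilde x)-F(\tilde x+\tau x)$. By (2), $-\Lambda''\le(\Lambda')^2$, and $\Lambda'(0)=\nu\mu$, so $\Lambda\ge\ln(1+\tau\nu\mu)$. The gradient inequality for $F$ at $(1+\tau\mu)\tilde x$ gives $\Lambda\le\nu\ln(1+\tau\mu)$, with equality for $\tau>0$ exactly at central pairs. By (4),

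$$0\le\frac{B_F(x,s)}{\nu\mu}-\ln\mu\le\ln\nu,$$

and the lower bound is attained exactly at central pairs.

Thus $B_F$ always has (C) and (S$_x$), and by (7) it has (H). Every obstruction below comes from asking one function to supply the dual scaling as well.

## 3 Rigidity Results

We first show that (I) and (C) force $F$ to be flat. Write $T:=B_{xx}$, $U:=B_{ss}$ and $M_{ij}:=B_{x_is_j}$.

**Lemma 3.1** *If (I) and (C) hold, then so does (H). Moreover, at central pairs $M$ is a multiple of the identity that depends only on $\mu$.*

**Proof.** At a central pair, (C) gives $(B_x,B_s)=c\,(s,x)$ for a scalar $c$. Parametrize the central pairs by $(x,\mu)$. Along them $dB=c\nu\,d\mu$, so $B$, and hence $c$, depends only on $\mu$.

Put $H:=\mu F''(x)$ and differentiate in the directions $(h,-Hh)$, which keep $\mu$ fixed. This gives

$$(M-cI)H=T,\qquad (M-cI)^{\top}=T^{-1}H.$$

Thus $(H^{-1}T)^2=I$. Since $H^{-1}T$ is diagonalizable with positive eigenvalues, $T=H$ and $M=(c+1)I$. □

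Fix a central pair with $\mu=1$. Choose primal coordinates in which $F''(x)=I$, and use the corresponding dual coordinates. For a symmetric trilinear form $P$, let $P(a,b)$ be the vector and $P_a$ the matrix obtained by filling two slots and one slot. For two such forms put

$$\{P,Q\}(a,b,c,d):=\langle P(a,b),Q(c,d)\rangle+\langle Q(a,b),P(c,d)\rangle.$$

Let $J(a,b,c):=\langle a\circ b,c\rangle$.

**Lemma 3.2** *Suppose (I) and (H) hold, and let $N:=\frac12(B_{xxx}-B_{sss})$ at the chosen pair. Then*

*(a) $\{J,N\}$ and $\{J,J\}-\{N,N\}$ are symmetric in all four arguments;*

*(b) if (C) also holds, then $N=0$ and $F$ is flat.*

**Proof.** Let $P:=B_{xxx}$ and $Q:=B_{sss}$. At our pair $T=U=I$, so differentiating $TU=I$ gives

$$\partial_{x_k}U=-P_k,\qquad\partial_{s_k}T=-Q_k. \tag{9}$$

Differentiating $T(x,-F'(x))=F''(x)$ then gives $P+Q=-2J$. Hence

$$\{P,P\}-\{Q,Q\}=-4\{J,N\},\qquad \{P,Q\}=\{J,J\}-\{N,N\}.$$

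Compute $B_{x_ix_js_ks_l}$ once from $U=T^{-1}$ and once from $T=U^{-1}$:

$$-B_{x_ix_jx_kx_l}+(P_iP_j+P_jP_i)_{kl}=-B_{s_is_js_ks_l}+(Q_kQ_l+Q_lQ_k)_{ij}.$$

For $S:=\{P,P\}-\{Q,Q\}$, this says that $S_{ikjl}+S_{iljk}$ is totally symmetric. The sum $S_{ijkl}+S_{ikjl}+S_{iljk}$ is always totally symmetric. Therefore $S$ is too.

Next apply $\partial_{x_k}\partial_{s_l}$ to $TU=I$:

$$Z_{ijkl}:=(P_kQ_l+Q_lP_k)_{ij}=-B_{x_ix_jx_ks_l}-B_{s_is_js_lx_k}.$$

One term on the right is symmetric in $i,j,k$, and the other in $i,j,l$. Either symmetry annihilates the combination

$$Z(a,a,b,b)+Z(b,b,a,a)-Z(a,b,a,b)-Z(a,b,b,a).$$

Evaluating this combination from the definition of $Z$ gives $\{P,Q\}(a,b,a,b)=\{P,Q\}(a,a,b,b)$. So the algebraic curvature tensor $\{P,Q\}(a,c,b,d)-\{P,Q\}(a,d,b,c)$ has zero sectional curvatures, and it vanishes. This proves (a).

For (b), (9) gives $\partial_{x_k}M=-Q_k$ and $\partial_{s_k}M=-P_k$. By Lemma 3.1, $M$ has zero derivative in each direction $(h,-h)$, so $P=Q$ and $N=0$. Then $\langle a\circ b,c\circ d\rangle$ is totally symmetric, which means $L_bL_c=L_cL_b$. The point $x$ was arbitrary. □

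To pass from flatness to the shape of $K$, we measure how far $K$ is from simplicial when viewed from an interior point $x$. An *$\epsilon$-frame at $x$* consists of $p_1,\dots,p_n\in K$ and $\ell_1,\dots,\ell_n\in K^*$ with

$$\sum_ip_i=x,\qquad \ell_j(x)=1,\qquad \ell_j(p_i)\le\epsilon\quad(i\ne j).$$

Let $d(K,x)$ be the least $\epsilon$ for which one exists. The minimum is attained by compactness, and it is invariant under linear isomorphisms. A $0$-frame is a pair of dual bases lying in $K$ and $K^*$. Hence $d(K,x)=0$ if and only if $K$ is simplicial.

**Lemma 3.3** *Let $\theta:=1/(136n)$. There is $\epsilon_0\in(0,1)$, depending only on $n$, with the following property. If $\epsilon\le\epsilon_0$ and $d(K,z)\le\epsilon$ whenever $\theta x\le z\le x$, then $d(K,x)\le\epsilon/2$.*

**Proof.** All implied constants depend only on $n$, and $\epsilon$ is small. The matrix $G_{ji}:=\ell_j(p_i)$ of an $\epsilon$-frame is row-stochastic, with $\|G-I\|_\infty\le2n\epsilon$. So $\|G^{-1}-I\|_\infty\le4n\epsilon$.

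We first show that two $O(\epsilon)$-frames $(p,\ell)$ and $(p',\ell')$ at the same point nearly coincide. The matrices $V_{jk}:=\ell_j(p_k')$ and $W_{ki}:=\ell_k'(p_i)$ are row-stochastic and satisfy $VG'^{-1}W=G$. Thus $VW=I+O(\epsilon)$. For each $j$ choose $k$ with $V_{jk}\ge1/n$. By nonnegativity, row $k$ of $W$ is within $O(\epsilon)$ of the $j$th unit vector, so different $j$ give different $k$. After reindexing the second frame, $W=I+O(\epsilon)$. Since also $G'=I+O(\epsilon)$, the frames agree to within $O(\epsilon)$ in the basis $p_1,\dots,p_n$.

Now fix an $\epsilon$-frame $(p,\ell)$ at $x$, and use the $p_i$ as coordinate vectors. For $z\in[\theta,1]^n$, the vectors $z_ip_i$ and $\ell_j/\ell_j(z)$ form an $(\epsilon/\theta)$-frame at $z$. The hypothesis and the preceding paragraph give an $\epsilon$-frame at $z$ with

$$p_i^z=z_ip_i+O(\epsilon),\qquad \ell_j^z=\ell_j/z_j+O(\epsilon).$$

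We improve $p_i$ by moving toward it, and $\ell_j$ by moving toward its zero set. Define

$$u^i:=\theta x+(1-\theta)p_i,\qquad w^j:=x-(1-\theta)p_j,\qquad \hat p_i:=p_i^{u^i},\qquad \hat\ell_j:=\theta\,\ell_j^{w^j}.$$

Then $\hat p_i=p_i+O(\epsilon)$ and $\hat\ell_j=\ell_j+O(\epsilon)$.

Fix $i\ne j$. The point $q:=p_i^{w^j}=p_i+O(\epsilon)$ lies in $K$, and $\hat\ell_j(q)\le\theta\epsilon$. Write $q=\sum_kc_kp_k^{u^i}$. Then $c=G^{-1}b$, where $G$ belongs to the frame at $u^i$ and $b_k:=\ell_k^{u^i}(q)$. The vector $b$ is nonnegative and within $O(\epsilon)$ of the $i$th unit vector. Hence $c_i\ge\frac12$ and $c_k\ge-8n\epsilon$ for all $k$. It follows that

$$\theta\epsilon\ \ge\ \hat\ell_j(q)\ \ge\ \tfrac12\hat\ell_j(\hat p_i)-8n\epsilon\,\hat\ell_j(u^i).$$

Since $\hat\ell_j(u^i)=\theta+O(\epsilon)\le2\theta$, we obtain $\hat\ell_j(\hat p_i)\le34n\theta\epsilon=\epsilon/4$. Rescaling the $\hat p_i$ and $\hat\ell_j$ by factors $1+O(\epsilon)$ gives an $(\epsilon/2)$-frame at $x$. □

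Suppose now that $F$ is flat. Then $\operatorname{int}K$ is complete, flat and simply connected, so there is an isometry $t\mapsto x(t)$ from Euclidean $\mathbb R^n$ onto it. Express the product $\circ$ in the coordinates $t$. Coordinate fields are parallel, so the Jacobian satisfies

$$\partial_ax'(t)=x'(t)L_a(t). \tag{10}$$

The unit $e$ of the product satisfies $x=x'e$. Differentiating this with (10) shows that $e$ is constant, and $|e|^2=\nu$. The matrices $L_a(t)$ are symmetric and linear in $a$, and

$$L_ab=L_ba,\qquad L_e=I,\qquad \|L_a\|\le|a|,\qquad [L_a,L_b]=0,\qquad \partial_aL_b=\partial_bL_a. \tag{11}$$

The last identity follows from commutativity and the equality of mixed partials in (10).

Keeping $e$ fixed, call a smooth field $L$ on $\mathbb R^n$ *admissible* if it has these properties. The key observation is that **$L(t+r\,\cdot)$ is admissible whenever $L$ is**, for every $t$ and every $r\ge0$.

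For admissible $L$, the linear system $\partial_a\Psi=\Psi L_a$, $\Psi(0)=I$, is integrable by (11). It has a global invertible solution. Put $X_L:=\Psi e$, so that $X_L'=\Psi$ and $X_L(0)=e$.

**Lemma 3.4** *If $L$ is admissible, then $X_L$ is a diffeomorphism of $\mathbb R^n$ onto the interior of a regular cone $K_L$. The formula $f(X_L(t)):=-\langle e,t\rangle$ defines a $\nu$-normal barrier for $K_L$, and $X_L$ is an isometry onto its Hessian metric. In particular, $f'(e)=-e$ and $f''(e)=I$.*

**Proof.** The map $X_L$ is a local diffeomorphism, so $f$ is defined locally. Differentiation gives

$$f'[\Psi a]=-\langle e,a\rangle,\qquad f''[\Psi a,\Psi b]=\langle a,b\rangle,\qquad f'''[\Psi a,\Psi a,\Psi a]=-2\langle L_aa,a\rangle.$$

So $f$ is locally convex and self-concordant.

Let $\Omega$ be the set of $z$ for which the segment $[e,z]$ lifts through $X_L$ to a path from $0$. This set is open and star-shaped. The endpoints of the lifts give a smooth right inverse $\tau$ of $X_L$ on $\Omega$, and we put $f:=-\langle e,\tau\rangle$ there.

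Suppose $[e,z)\subset\Omega$ but $z\notin\Omega$, and let $\phi(r):=f(e+r(z-e))$. The function $(\phi'')^{-1/2}$ is $1$-Lipschitz. If its limit at $r=1$ were positive, the lift would have finite length and would extend to $z$. So the limit is zero, $\phi''\ge(1-r)^{-2}$, and $\phi\to\infty$.

For $y,z\in\Omega$, let $\Delta_r$ be the triangle with vertices $e$, $e+r(y-e)$ and $e+r(z-e)$. The set of $r\in[0,1]$ with $\Delta_r\subset\Omega$ is a relatively open interval containing $0$. On these triangles $f$ is convex, so it is bounded by its maximum on $[e,y]\cup[e,z]$. By the preceding paragraph, the interval is also closed. Hence $\Omega$ is convex. The convex function $f$ tends to infinity radially at each boundary point, and therefore along every sequence tending to that point.

The set $\tau(\Omega)$ is open. It is also closed: if $\tau(z_k)\to t$, then $z_k\to X_L(t)$ with $f(z_k)$ bounded, so $X_L(t)\in\Omega$ and $t=\tau(X_L(t))$. Thus $\tau$ is onto and $X_L=\tau^{-1}$.

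Finally, $\partial_eX_L=X_L$ gives $X_L(t+re)=\exp(r)X_L(t)$. So $\Omega$ is a cone and $f$ is $\nu$-logarithmically homogeneous. Since $f''$ is positive definite, $\Omega$ contains no line. □

For the original field, (10) gives $x(t)=x'(0)X_L(t)$, so $K_L$ is isomorphic to $K$. For any admissible field, uniqueness in the linear system gives

$$d(K_L,X_L(a))=d(K_{L(a+\cdot)},e). \tag{12}$$

**Lemma 3.5** *Let $\sigma:=\epsilon_0/(16\nu)$ and $R:=\nu\ln(4/\sigma)$, and let $L$ and $\hat L$ be admissible. Suppose that for all $|a|\le R$, the point $X_L(a)$ is within Euclidean distance $\sigma$ of $K_{\hat L}$, and $X_{\hat L}(a)$ is within $\sigma$ of $K_L$. Then*

$$|d(K_L,e)-d(K_{\hat L},e)|\le\epsilon_0/2.$$

**Proof.** Let $0\le z\le e$ in the order of $K_L$. Both $z+\sigma e$ and $e$ lie below $2e$, so two applications of (3) give $z+\sigma e=X_L(a)$ with $|a|\le R$. The hypothesis and (2) then give $z+2\sigma e\in K_{\hat L}$. The same holds with the cones exchanged.

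Let $(p,\ell)$ be an $\epsilon$-frame of $K_L$ at $e$. Then $p_i+2\sigma e\in K_{\hat L}$. If $z\in K_{\hat L}$ and $\langle e,z\rangle=1$, then (2) gives $|z|\le1$ and $e-z\in K_{\hat L}$. Hence $z+2\sigma e\in K_L$ and $\ell_j(z)\ge-2\sigma$. This shows $\ell_j+2\sigma e\in K_{\hat L}^*$. The vectors

$$\frac{p_i+2\sigma e}{1+2n\sigma},\qquad\frac{\ell_j+2\sigma e}{1+2\nu\sigma}$$

therefore form a frame of $K_{\hat L}$ at $e$. Its off-diagonal entries are at most $\epsilon+2\sigma+2\nu\sigma+4\nu\sigma^2\le\epsilon+\epsilon_0/2$. The reverse inequality follows by symmetry. □

**Theorem 3.1** *If a regular cone has a flat smooth normal barrier, then it is simplicial.*

**Proof.** Let $L$ be the field of the barrier, and put $D(t,r):=d(K_{L(t+r\cdot)},e)$. By (12), $D(t,1)=d(K,x(t))$. We show that $D$ is small near $r=0$, and then carry this bound to $r=1$.

*Small $r$.* For $r=0$ the field is constant, and $X(a)=\exp(L_a)e$. In a common eigenbasis the $L_a$ range over all diagonal matrices, because $L_ae=a$. So the cone is an orthant and $D(t,0)=0$. By Lemma 3.5 and continuous dependence for linear differential equations, on any bounded set of $t$ we have

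$$D(t,r)\le\epsilon_0/2\quad\text{for all sufficiently small }r. \tag{13}$$

*Changing $r$.* Let $\frac12<\kappa<1$, and let $X$ and $\hat X$ belong to $L(t+r\,\cdot)$ and $L(t+\kappa r\,\cdot)$. Put $A(\xi):=L_a(t+\kappa r\xi a)$. Then $X(\kappa a)$ and $\hat X(a)$ are the values $Y(1)e$ for $Y'=\kappa YA$ and $Y'=YA$, respectively, with $Y(0)=I$. Since $\|A\|\le|a|$, comparing the two iterated-integral series gives

$$|X(\kappa a)-\hat X(a)|\le\sqrt\nu\,\big(\exp|a|-\exp(\kappa|a|)\big).$$

Fix $\kappa$ so close to $1$ that this is at most $\sigma$ for $|a|\le2R$. Lemma 3.5 gives, for all $t$ and $r$,

$$D(t,r)\le D(t,\kappa r)+\epsilon_0/2. \tag{14}$$

*Recovering the loss.* Put $\varrho:=\nu\ln(1/\theta)$. Suppose $D(\cdot,\kappa r)\le\epsilon_0/2$ on the closed ball of radius $r\varrho$ about $t$. By (14), $D(\cdot,r)\le\epsilon_0$ on that ball. By (3) and (12), the cone $K_{L(t+r\cdot)}$ satisfies the hypothesis of Lemma 3.3 at $e$, with $\epsilon=\epsilon_0$. Hence $D(t,r)\le\epsilon_0/2$.

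*Conclusion.* Fix $t$. By (13), choose $m$ with $D(\cdot,\kappa^m)\le\epsilon_0/2$ on the ball of radius $\varrho/(1-\kappa)$ about $t$. Downward induction on $k$ gives $D(\cdot,\kappa^k)\le\epsilon_0/2$ on the closed ball of radius $\varrho\sum_{i=0}^{k-1}\kappa^i$. For $k=0$ this reads $D(t,1)\le\epsilon_0/2$.

Thus $\bar d:=\sup_xd(K,x)\le\epsilon_0$. Lemma 3.3 gives $\bar d\le\bar d/2$, so $\bar d=0$. □

**Theorem 3.2** *A regular cone admits a smooth normal barrier $F$ and a function $B$ satisfying (I) and (C) if and only if it is simplicial.*

**Proof.** On the orthant, take the standard barrier and (1). Conversely, $F$ is flat by Lemmas 3.1 and 3.2, and Theorem 3.1 applies. □

The proof needs $B$ only on an arbitrarily thin neighborhood of the central pairs, and it never uses the equation $B_{xx}x=s$.

## 4 Effects of Weaker Requirements on the Class of Cones

We first give up centering. Write $x=(x_1,x_2,\bar x)$, $s=(s_1,s_2,\bar s)$ and $\rho:=\langle x,s\rangle$. On the set where $x_1$, $s_2$ and $\rho$ are positive, define

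$$B(x,s):=\rho\ln\frac{\rho^2}{x_1s_2}+\frac{s_2|\bar x|^2}{2x_1}+\frac{x_1|\bar s|^2}{2s_2}. \tag{15}$$

**Lemma 4.1** *The function (15) satisfies (I). It also satisfies (H) for the barrier $F=-\ln q$, where $q:=x_1x_2-|\bar x|^2/2$, of the second-order cone $\{x:x_1,x_2,q\ge0\}$.*

**Proof.** For directions $h$ and $k$, put $\alpha:=h_1/x_1$ and $\beta:=k_2/s_2$. Direct differentiation gives $B_{xx}=W^\top W$ and $B_{ss}=V^\top V$, where

$$Wh:=\left(\frac{\langle s,h\rangle}{\sqrt\rho},\ \frac{\langle s,h\rangle-\rho\alpha}{\sqrt\rho},\ \sqrt{\frac{s_2}{x_1}}\,(\bar h-\alpha\bar x)\right),$$

$$Vk:=\left(\frac{\langle x,k\rangle}{\sqrt\rho},\ \frac{\rho\beta-\langle x,k\rangle}{\sqrt\rho},\ \sqrt{\frac{x_1}{s_2}}\,(\bar k-\beta\bar s)\right).$$

The first coordinate of $h-\alpha x$ and the second coordinate of $k-\beta s$ vanish. So the last blocks contribute $\langle h-\alpha x,k-\beta s\rangle$ to $\langle Wh,Vk\rangle$. The first two entries contribute $\beta\langle s,h\rangle+\alpha\langle x,k\rangle-\rho\alpha\beta$. The total is $\langle h,k\rangle$. Hence $V=W^{-\top}$ and $B_{ss}=B_{xx}^{-1}$. Also $Wx=(\sqrt\rho,0,0)$, which gives $B_{xx}x=s$.

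For (H), write $q=x_1\chi$ and $\gamma:=\chi'[h]/\chi$. Then

$$F''(x)[h,h]=\alpha^2+\gamma^2+|\bar h-\alpha\bar x|^2/q.$$

At $s=-\mu F'(x)$ we have $\rho=2\mu$, $\langle s,h\rangle=\mu(\alpha+\gamma)$ and $s_2/x_1=\mu/q$. Substitution gives $|Wh|^2=\mu F''(x)[h,h]$. □

Formula (15) also shows that (I) alone places no restriction on the cone. For $n\ge2$, choose nonzero $m\in K$ and $\ell\in K^*$ with $\ell(m)=0$. In coordinates with $x_1=\ell(x)$ and second basis vector $m$, the formula is defined at every interior pair. Some link to the barrier is therefore essential in Theorem 3.2.

Recall from [6] that the self-scaled barriers are exactly the functions

$$\text{const}-\sum_i\omega_i\ln{\det}_i,\qquad\omega_i\ge1, \tag{16}$$

on the cone of squares of a Euclidean Jordan algebra, with one term for each simple ideal. Ideals of rank one give rays, and those of rank two give second-order cones. We use standard facts about these algebras from [4].

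**Theorem 4.1** *Let $F$ be self-scaled. A function satisfying (I) and (H) exists if and only if $K$ is a product of rays and second-order cones. In that case it can be defined on all interior pairs.*

**Proof.** For such a product, add a term $xs\ln(xs)$ for each ray and a term (15) for each second-order cone. The weights in (16) only replace $\mu$ by $\mu\omega_i$ in block $i$, so Lemma 4.1 applies.

Conversely, suppose that $B$ exists and that some simple ideal $\mathcal V$ has rank at least three. Apply Lemma 3.2(a) at the identity, where $\circ$ is the Jordan product. It says that

$$S(a,b,c,d):=N(a\circ b,c,d)+N(a,b,c\circ d)$$

is totally symmetric, and that

$$\langle N(a,a),N(b,b)\rangle-|N(a,b)|^2=\langle a\circ a,b\circ b\rangle-|a\circ b|^2. \tag{17}$$

Let $c_1,c_2,c_3$ be any three distinct members of a Jordan frame of $\mathcal V$. Since $\mathcal V$ is simple, it contains $w$ with $c_1\circ w=c_2\circ w=w/2$ and $w\circ w=c_1+c_2$. Exchange the middle arguments in $S(c_1,c_1,w,w)$, $S(c_1,c_1,c_2,c_2)$ and $S(c_1,c_1,c_2,c_3)$. This gives, in turn,

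$$N(c_1,c_1,c_2)=-N(c_1,c_1,c_1),\qquad N(c_1,c_1,c_2)=-N(c_1,c_2,c_2),\qquad N(c_1,c_2,c_3)=0.$$

So any two of the numbers $N(c_i,c_i,c_i)$ sum to zero. There are at least three of them, so all vanish, and $N$ vanishes on the span of the frame. By the spectral theorem and polarization, $N$ vanishes on $\mathcal V$.

Thus $N(a,b)\in\mathcal V^\perp$ for $a,b\in\mathcal V$. For $a,b,c\in\mathcal V$ and $u\in\mathcal V^\perp$ we have $S(a,b,c,u)=\langle N(a\circ b,c),u\rangle$. So $N(a\circ b,c)$ is symmetric in $a,b,c$. Consequently

$$N(c_1,c_2)=0,\qquad N(c_1,c_1)=N(w\circ w,c_1)=\tfrac12N(w,w)=N(c_2,c_2).$$

Now (17) with $(a,b)=(c_1,c_2)$ gives $N(c_1,c_1)=0$. With $(a,b)=(c_1,w)$ it then gives $-|N(c_1,w)|^2=|w|^2/4>0$, a contradiction. □

Next we give up the requirement that the two Hessians be inverse to each other.

**Theorem 4.2** *Let $F$ be a smooth normal barrier. A function satisfying (S$_x$) and (S$_s$) exists if and only if $F$ is self-scaled. In that case $B_F$ is such a function.*

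**Proof.** Put $B^*(x,s):=B_{F_*}(s,x)$, which satisfies (S$_s$). If $F$ is self-scaled, each pair has a scaling point $w$ with

$$F''(w)x=s,\qquad F''(w)\tilde x=\tilde s,\qquad F_*(F''(w)z)=F(z)-2F(w)-\nu$$

for all $z\in\operatorname{int}K$ [13]. Then (5) gives $B_F=B^*$.

Conversely, suppose a function with both properties exists. By (8) and its dual, $E:=B_F-B^*$ is the sum of a function affine in $x$ and a function affine in $s$. Hence $\partial_x^2\partial_s^2E=0$.

Let $k:=s-\tilde s$, and let $\varphi_*$ be the dual counterpart of $\varphi$ in (6). Both functions have value and derivative zero at $t=0$. At $t=1$, both have value $F(x)+F_*(s)+\langle x,s\rangle$ and derivative $\langle h,k\rangle$. The Hermite remainder formula gives

$$\varphi(t)-\varphi_*(t)=\tfrac1{24}t^2(1-t)^2\big(\varphi^{(4)}-\varphi_*^{(4)}\big)(\xi_t),\qquad\xi_t\in[0,1].$$

Fix $y\in\operatorname{int}K$ and a direction $a$, and let $b:=F''(y)a$. Take $x=y+\alpha a$ and $s=-F'(y)+\beta b$. To first order, $h=(\alpha+\beta)a$ and $k=(\alpha+\beta)b$. By (6),

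$$E=\tfrac1{72}(\alpha+\beta)^4\Big(F^{(4)}(y)[a^4]-F_*^{(4)}(-F'(y))[b^4]\Big)+O\big((|\alpha|+|\beta|)^5\big).$$

The coefficient of $\alpha^2\beta^2$ must vanish, so the two fourth derivatives are equal. Differentiating $F_*''(s)=F''(\tilde x)^{-1}$ twice gives $F_*^{(4)}[b^4]=12\|a\circ a\|_y^2-F^{(4)}[a^4]$. Therefore

$$F^{(4)}(y)[a^4]=6\|a\circ a\|_y^2\qquad\text{for all }y,a. \tag{18}$$

This says that $\nabla F'''=0$. Hildebrand [7] proved that this condition characterizes the barriers (16). We include a short argument.

Work in the local inner product at $y$. The curvature annihilates the parallel form $F'''$, so $\langle[L_b,L_c]a,a\circ a\rangle=0$ for all $a,b,c$. By the pair symmetry of curvature, $[L_a,L_{a\circ a}]=0$. Thus $\circ$ is a Euclidean Jordan product with unit $y$, and its associative inner product $F''(y)$ has the form $\sum_i\omega_i\operatorname{tr}_i(a\circ b)$ with $\omega_i>0$.

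The function $F(y)-\sum_i\omega_i\ln\det_i$ has the same $3$-jet as $F$ at $y$, and it also satisfies (18). Along segments from $y$, the polarization of (18) is an ordinary differential equation for the $3$-jet. So the two functions agree on the intersection of their convex domains. Both are barriers, so the domains coincide. Self-concordance gives $\omega_i\ge1$. □

Lastly, we may keep the inverse relation but allow two different functions, one satisfying (S$_x$) and the other (S$_s$). By (8), this amounts to asking that the two integral scalings of [11] coincide.

**Corollary 4.1** *Let $F$ be a smooth normal barrier. If $B^*_{ss}=(B_F)_{xx}^{-1}$ at all interior pairs, then $K$ is simplicial.*

**Proof.** Put $y:=\tilde x$ and $T:=(B_F)_{xx}$. By (7), the derivative of $T$ in $y$ is the symmetric form

$$\Gamma:=\int_0^1(1-t)F'''(y+t(x-y))\,dt.$$

Since $dy=-F''(y)^{-1}ds$, we have

$$B^*_{sss}[Ta,Tb,Tc]=\Gamma\big(a,b,F''(y)^{-1}Tc\big).$$

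So $\Gamma(a,b,(F''(y)^{-1}T-I)c)$ is symmetric in $b$ and $c$. For $x=y+\epsilon h$ we have $F''(y)^{-1}T=I-\epsilon L_h+O(\epsilon^2)$ and $\Gamma=\frac12F'''(y)+O(\epsilon)$. The terms of order $\epsilon$ give $b\circ(c\circ h)=c\circ(b\circ h)$. Hence $F$ is flat, and Theorem 3.1 applies. □

These results settle what becomes of the entropy in semidefinite programming, a setting raised at the end of [16]. For the barrier $-\ln\det X$, formula (5) gives $\operatorname{tr}(XS\ln XS)$. This function measures centrality, and both of its partial Hessians satisfy the secant equations. For matrices of order three or more, no function has mutually inverse partial Hessians that match the barrier at central pairs.

We have not determined which barriers outside the self-scaled class admit (I) and (H). Nor have we analyzed algorithms based on the second-order cone scaling in Lemma 4.1.
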